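# On Penalty Thresholds for the Penalized Quasi-Likelihood Information Criterion in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized quasi-likelihood information criterion of Hui (2021) selects fixed and random effects without evaluating a marginal likelihood. We ask which penalties make it selection consistent, when a fixed effect costs $\kappa$ and a random effect with $n_j$ clusters costs $n_j\gamma_j$. We assume a fixed number of covariates, known dispersion, and a log-likelihood that is concave in the linear predictor. The numbers and sizes of the clusters may diverge at any rates, and the design may be nested or crossed. Let $N$ be the sample size and $\tau=\max_j n_j^2/N$. Under a spectral condition on the design and a separation condition on underfitted models, the criterion is consistent if
$$1+\tau\ll\kappa\ll N,\qquad n_j^{1/2}+\tau\ll n_j(\gamma_j-1)\ll N,$$
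for any covariance estimates that are bounded and nondegenerate at the true model. With a fixed working covariance, these conditions are also necessary for consistency over the class. For iteratively estimated covariances, with canonical links, hierarchical non-collinear designs and $\max_j n_j^3=O(N)$, the lower threshold for $\gamma_j$ is instead $n_j^{-1/2}$, up to an arbitrarily small power of $N$. Two counterexamples show that the previously published range of penalties is too wide. Finally, a moment criterion computed from a single fit is consistent with the spectral and separation conditions replaced by identifiability of the design.

**Keywords:** crossed random effects; incidental parameters; model selection; nested random effects; penalized quasi-likelihood

## 1 Introduction

Choosing the fixed and random effects of a generalized linear mixed model by an information criterion requires many fits, each involving an intractable integral. Penalized quasi-likelihood (Breslow and Clayton, 1993) avoids the integral, and Hui (2021) used it to construct a fast criterion, QIC. Theorem 2 of that article states that QIC is selection consistent with the fixed effect penalty $\log N$, provided $\log(\max_j n_j)/\min_j n_j\ll\gamma_j\ll N/n_j$. It assumes that the estimates in every candidate model converge to pseudo-true values, and that every underfitted model loses a multiple of $N$ in fit.

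The related theory does not determine which penalties are needed. Hui et al. (2017) treated regularized selection for independent clusters, Yu et al. (2018) studied criteria for misspecified mixed models, and Craiu and Duchesne (2016) averaged criteria over clusters. Recent limit theorems for penalized quasi-likelihood (Ning et al., 2026) and restricted maximum likelihood (Gao et al., 2026) concern estimation with independent clusters. For panel data, Lee and Phillips (2015) showed that incidental parameters call for heavier penalties. That is the closest precedent for the term $\tau$ below, which measures the incidental parameter bias of Neyman and Scott (1948).

In this article we obtain three selection results. All assume a fixed number of covariates, known dispersion, a concave log-likelihood, and diverging numbers and sizes of clusters.

The main result, Theorem 2, assumes a spectral condition on the design and separation of the underfitted models. It gives conditions on the penalties that are sufficient for any covariance estimates that are bounded and nondegenerate at the true model. With a fixed working covariance they are also necessary, in the sense that violating any one produces inconsistency in some model of the class. Crossed designs and unbounded weights are allowed, and no pseudo-true values are assumed.

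Theorem 3 concerns the iterative covariance update of Hui (2021). For canonical links and hierarchical non-collinear designs with $\max_j n_j^3=O(N)$, it locates the lower threshold for $\gamma_j$ at $n_j^{-1/2}$, up to an arbitrarily small power of $N$. Theorems 2 and 3 also show that the earlier theorem needs two corrections: its lower bound on $\gamma_j$ is too small, and $\log N$ is not an adequate fixed effect penalty at all growth rates.

Separation fails in common situations, such as an important cluster-level covariate alongside a random intercept. Theorem 4 covers these with a different criterion, which needs one penalized quasi-likelihood fit and is consistent at all growth rates under an identifiability condition.

## 2 Generalized Linear Mixed Models

There are $N$ observations and $J$ sets of random effects. Set $j$ partitions the observations into $n_j$ clusters of average size $m_j=N/n_j$, and has $p_{Rj}\ge0$ candidate covariates. Let $Z_{jk}$ be the $N\times p_{Rj}$ matrix containing these covariates in the rows of cluster $k$ and zeros elsewhere, and put $Z_j=(Z_{j1},\ldots,Z_{jn_j})$ and $Z=(Z_1,\ldots,Z_J)$. The $N\times p_F$ matrix $X$ contains the fixed covariates, including an intercept that is always retained. The true linear predictor is
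$$\eta_0=X\beta_0+\sum_{j=1}^J Z_jb_{0j},\qquad b_{0jk}\sim\mathcal N(0,\Sigma_{0j})\ \text{independently}.$$
Given $b_0$, the responses $y_i$ are independent. We write $\ell_i(t)$ for the log-density of $y_i$ at linear predictor $t$, and $\ell(\eta)=\sum_i\ell_i(\eta_i)$. Throughout,
$$n=\max_j n_j,\qquad n_{\min}=\min_j n_j,\qquad m=N/n,\qquad \tau=n^2/N=N/m^2 .$$

**Example 1. Independent and nested clusters.** *For independent clusters $J=1$, and $\tau$ is the number of clusters divided by their average size. In a nested design, $\tau$ is the same ratio at the finest level.*

**Example 2. Crossed effects.** *In a complete $n_1\times n_2$ layout with $n_1\ge n_2$ and one observation per cell, $\tau=n_1/n_2$. In an incomplete layout $\tau$ is larger.*

A model $\mathcal M$ is a subset of the fixed and random covariates. We write $V(\mathcal M)$ for the column space of its matrices $X(\mathcal M)$ and $Z(\mathcal M)$, and omit $\mathcal M$ when it is clear. The true model $\mathcal M_0$ consists of the intercept and the covariates with a nonzero coefficient or variance. The list of candidates is fixed and includes $\mathcal M_0$.

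## 3 Penalized Quasi-Likelihood Estimation

### 3.1 Set-up

Given matrices $\hat\Sigma_j=\hat\Sigma_j(\mathcal M)$, the fit $\hat\eta(\mathcal M)=X\hat\beta+Z\hat b$ maximizes
$$\ell(X\beta+Zb)-\frac12\sum_{j,k}b_{jk}^\top\hat\Sigma_j^{-1}b_{jk}.\tag{1}$$
If $\hat\Sigma_j$ is singular, $b_{jk}$ is confined to its range. To guarantee existence, we maximize over linear predictors in $\mathcal B=\{\eta:\|\eta\|\le r_NN^{1/2}\}$, where $r_N$ is any fixed positive multiple of $\log m$. This restriction is asymptotically inactive whenever the unrestricted fit has $\|\hat\eta\|^2=O_p(N)$.

The matrices $\hat\Sigma_j$ may depend on the data in any way. We call a fit *regular* if their eigenvalues and the reciprocals of those eigenvalues are $O_p(1)$. One choice is a fixed working covariance, as permitted by Ning et al. (2026). Another, used by Hui (2021), alternates (1) with
$$\hat\Sigma_j\leftarrow n_j^{-1}\sum_k\big\{(\hat F_{jk}+\hat\Sigma_j^{-1})^{-1}+\hat b_{jk}\hat b_{jk}^\top\big\},\qquad \hat F_{jk}=Z_{jk}^\top\hat WZ_{jk},\tag{2}$$
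where we take $\hat W$ to be the diagonal matrix of Fisher weights at $\hat\eta$.

### 3.2 An Expansion of the Fitted Log-Likelihood

Let $\epsilon_i=\ell_i'(\eta_{0i})$, $w_i=\operatorname{var}(\epsilon_i\mid b_0)$ and $W=\operatorname{diag}(w_i)$. The letters $c$ and $C$ denote positive constants. We use the following conditions.

**(A1)** The quantities $J$, $p_F$, $p_{Rj}$, $\beta_0$ and $\Sigma_{0j}$ are fixed, while $n_j\to\infty$ and $m_j\to\infty$. The covariates are uniformly bounded, and each cluster in set $j$ has at most $Cm_j$ observations.

**(A2)** Each $\ell_i$ is strictly concave and four times continuously differentiable on $\mathbb R$, with $E(\epsilon_i\mid b_0)=0$ and $E\{\ell_i''(\eta_{0i})\mid b_0\}=-w_i$. For every $C$, the following hold uniformly in $i$ and $N$. The variables $w_i^{-1}$ and $\sup_{|t|\le C}|\ell_i^{(s)}(\eta_{0i}+t)|$, $s=1,\ldots,4$, have bounded moments of every order, and $\sup_{|t|\le C}|\ell_i''(\eta_{0i}+t)|^{-1}$ has a bounded fourth moment.

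**(A3)** For each candidate $\mathcal M\supseteq\mathcal M_0$, the nonzero singular values of $A=(N^{-1/2}X,\ m_1^{-1/2}Z_1,\ldots,m_J^{-1/2}Z_J)$ are bounded away from zero.

Since $\eta_{0i}$ is normal with bounded mean and variance, (A2) holds for normal, binomial and Poisson responses with canonical links. With the log link, it holds for negative binomial responses and for gamma responses with shape above four.

Condition (A3) permits exact collinearity. It holds for independent clusters when the distinct covariates have a Gram matrix at least $cmI$ in each cluster. It holds for balanced nested or completely crossed intercepts, because $AA^\top$ is then a sum of commuting projections. For incomplete crossed layouts it is a spectral gap condition.

Define $H(\mathcal M)=A(A^\top WA)^+A^\top$ and $Q(\mathcal M)=\epsilon^\top H(\mathcal M)\epsilon$, where $+$ denotes the Moore–Penrose inverse.

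**Theorem 1.** *Assume (A1)–(A3), and let $\mathcal M\supseteq\mathcal M_0$ be a candidate. Then*
$$2\sup_{\eta\in V(\mathcal M)\cap\mathcal B}\{\ell(\eta)-\ell(\eta_0)\}\le Q(\mathcal M)+O_p(1+\tau).$$
*If the fit of $\mathcal M$ is regular, then $2[\ell\{\hat\eta(\mathcal M)\}-\ell(\eta_0)]=Q(\mathcal M)+O_p(1+\tau)$.*

The proofs follow the references. Unpenalized expansions in growing dimension go back to Portnoy (1988); see Fernández-Val and Weidner (2016) for two-way panels and Yan et al. (2023) for networks. Theorem 1 also accounts for a data-dependent ridge penalty, and it lets $m$ grow so slowly that $\hat\eta$ need not be uniformly consistent.

## 4 The Penalized Quasi-Likelihood Information Criterion

For nonrandom penalties $\kappa\ge0$ and $\gamma_j\ge0$, let $\hat{\mathcal M}$ minimize
$$\mathrm{QIC}(\mathcal M)=-2\ell\{\hat\eta(\mathcal M)\}+\kappa\dim(\hat\beta)+\sum_j\gamma_j\dim(\hat b_j).$$
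Hui (2021) takes $\kappa=\log N$ and recommends $\gamma_j=\log\log m_j$. We call QIC *consistent* if $\operatorname{pr}(\hat{\mathcal M}=\mathcal M_0)\to1$.

The penalties have to outweigh the gain $\Delta(\mathcal M)=2[\ell\{\hat\eta(\mathcal M)\}-\ell\{\hat\eta(\mathcal M_0)\}]$ of an overfitted model. If the fit of $\mathcal M_0$ is regular, Theorem 1 leads to
$$\Delta(\mathcal M)\le d+O_p(1+d^{1/2}+\tau),\qquad d=\dim V(\mathcal M)-\dim V(\mathcal M_0).\tag{3}$$
The term $d$ gives a minimal charge of one per coefficient, as in Gaussian model selection (Birgé and Massart, 2007). The term $\tau$ arises because estimating the random effects can bias other coefficients by order $1/m$. A spurious covariate can then improve the fit by order $N/m^2$.

## 5 Selection Consistency

### 5.1 Necessary and Sufficient Penalties

The next condition is the counterpart of (C6) in Hui (2021), stated without pseudo-true values.

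**(A4)** For each candidate $\mathcal M\not\supseteq\mathcal M_0$ there is $c>0$ such that $\sup_{\eta\in V(\mathcal M)}\ell(\eta)\le\ell(\eta_0)-cN$ with probability tending to one.

**Theorem 2.** *Fix sequences $n_j$, $\kappa$ and $\gamma_j$ with $n_j\to\infty$ and $m_j\to\infty$, and consider the conditions*
$$\frac{\kappa}{1+\tau}\to\infty,\qquad \kappa=o(N),\tag{4}$$
$$\frac{n_j(\gamma_j-1)}{n_j^{1/2}+\tau}\to\infty,\qquad\gamma_j=o(m_j)\qquad(j=1,\ldots,J).\tag{5}$$

*(i) If (4) and (5) hold, then QIC is consistent whenever (A1)–(A4) hold and the fit of $\mathcal M_0$ is regular. The covariance matrices used for the other candidates are arbitrary.*

*(ii) Suppose all candidates are fitted with $\hat\Sigma_j=\sigma^2I$ for a fixed $\sigma^2>0$. If (4) or (5) fails, then QIC is inconsistent for some sequence of models that has the given $n_j$ and satisfies (A1)–(A4).*

*(iii) If (4) fails, there is such a sequence on which QIC is inconsistent for every covariance estimator that converges in probability to the true covariance in the candidates containing $\mathcal M_0$.*

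Substituting particular penalties gives the following.

**Corollary 1.** *Assume (A1)–(A4) and a regular fit of $\mathcal M_0$. At all growth rates, QIC is consistent with*
$$\kappa=\log N+\tau\log m,\qquad\gamma_j=\log\log m_j+n_j^{-1}\tau\log m .$$
*If $J=1$ or $n_{\min}\ge\log N$, the original choice $\kappa=\log N$, $\gamma_j=\log\log m_j$ is consistent when $n^2=o(N\log N)$. This growth condition is necessary in the sense of Theorem 2(iii).*

The counterexample for large $\tau$ has independent clusters of two sizes, normal random slopes, and gamma responses with the log link. When $\tau/\log N\to\infty$, the penalty $\log N$ admits a spurious fixed effect with probability tending to one.

### 5.2 The Iterative Covariance Update

The update (2) shrinks spurious random effects, so smaller values of $\gamma_j$ can succeed. Let $s_{jk}=Z_{jk}^\top\nabla\ell(\hat\eta)$ and $G_{jk}=(\hat F_{jk}^{-1}+\hat\Sigma_j)^{-1}$. We consider fits satisfying
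$$X^\top\nabla\ell(\hat\eta)=0,\qquad\hat b_{jk}=\hat\Sigma_js_{jk},\qquad\sum_k(s_{jk}s_{jk}^\top-G_{jk})\hat\Sigma_j=0.\tag{6}$$
The first two equations are the score equations of (1). The update changes $\hat\Sigma_j$ by $n_j^{-1}\hat\Sigma_j\sum_k(s_{jk}s_{jk}^\top-G_{jk})\hat\Sigma_j$. For nonsingular $\hat\Sigma_j$, the third equation is therefore exactly the fixed point equation. For singular $\hat\Sigma_j$, it also requires stationarity under rotations of the range.

**(A5)** The responses are normal, binomial or Poisson with canonical link. In every candidate, each random covariate is also a fixed covariate. The block of $\Sigma_{0j}$ belonging to the important effects is nonsingular. For each candidate containing $\mathcal M_0$ and all coefficients,
$$\|X\beta+Zb\|^2\ge c\sum_jm_j\sum_k\|b_{jk}-\bar b_j\|^2,\qquad\bar b_j=n_j^{-1}\sum_kb_{jk}.$$

This inequality holds for the independent cluster and completely crossed designs described after (A3). It excludes nested intercepts.

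**Theorem 3.** *(i) Assume (A1)–(A5) and $n\le N^{1/2-a}$ for some $a>0$. Suppose the fit of $\mathcal M_0$ is regular, and the fits of the larger candidates satisfy (6) with probability tending to one. Put $\theta=1+(n^3/N)^{1/2}$. Then QIC is consistent if*
$$\kappa\to\infty,\qquad\kappa=o(N),\qquad n_j\gamma_j\ge N^a\theta(\theta+n_j^{1/2}),\qquad\gamma_j=o(m_j).$$
*When $n^3=O(N)$, the third requirement can be replaced by $\gamma_j\ge N^an_j^{-1/2}$ for any $a>0$.*

*(ii) Let $J=1$, with $n\to\infty$ and even $m\to\infty$. There is a balanced normal model satisfying (A1)–(A5) in which (2), started at a multiple of the identity, converges to a solution of (6) and gives a regular fit of $\mathcal M_0$. In this model QIC is inconsistent whenever $\kappa+n\gamma_1=O(n^{1/2})$.*

For instance, take $m=2n^2$, $\kappa=\log N$ and $\gamma_1=n^{-3/4}$. These penalties lie in the range of Hui (2021, Theorem 2), yet the proof of (ii) gives an error probability of at least $1/2+o(1)$. The model meets the conditions in the main text of that article, with (C6) read as its accompanying explanation intends. We have not examined the variants of those conditions in its supplement.

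Theorem 3 leaves a factor $N^a$ between its two bounds. It also does not settle the case $\gamma_j\le1$ for the update outside its design and growth conditions.

### 5.3 Selection without Separation

Condition (A4) fails if an important covariate can be removed without changing $V(\mathcal M)$. This happens for a cluster-level covariate alongside a random intercept, for the fixed counterpart of a random slope, and for the coarser of two nested intercepts. Such effects can still be recovered from the mean and covariance structure of a fitted linear predictor.

Fit the model containing all covariates, with $\hat\Sigma_j=I$, and clip the entries of $\hat\eta$ to $[-r_N,r_N]$ to obtain $\check\eta$. Let $\check\beta=(X^\top X)^{-1}X^\top\check\eta$ and $\check\rho=\check\eta-X\check\beta$. Write
$$\sum_jZ_j(I\otimes\Sigma_j)Z_j^\top=\sum_u\sigma_u\Xi_u,$$
where the $\sigma_u$ are the entries on and above the diagonals of the $\Sigma_j$, and entry $u$ belongs to set $j(u)$. Define $\check\Sigma_j$ by solving the linear equations $\sum_v\operatorname{tr}(\Xi_u\Xi_v)\check\sigma_v=\check\rho^\top\Xi_u\check\rho$. With $|\mathcal M|$ the number of covariates in $\mathcal M$, set
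$$\mathrm{QIC}^*(\mathcal M)=\sum_{r\notin\mathcal M}\check\beta_r^2+\sum_{(j,r)\notin\mathcal M}\check\Sigma_{j,rr}^2+\lambda|\mathcal M|,\qquad\lambda=\min(m,n_{\min})^{-1/3}.$$
Minimizing $\mathrm{QIC}^*$ amounts to thresholding moment estimates, an idea used for linear mixed models by Jiang and Rao (2003) and Ahn et al. (2012). The following identifiability condition is of the type used by Jiang (1996).

**(A6)** The smallest eigenvalues of $N^{-1}X^\top X$ and of the matrix $\Gamma$ with entries $\operatorname{tr}(\Xi_u\Xi_v)/\{N(m_{j(u)}m_{j(v)})^{1/2}\}$ are bounded away from zero.

For $J=1$, this follows from the eigenvalue condition (C3) of Hui (2021). For two balanced nested intercepts with $g\ge2$ subclusters per cluster, $\Gamma$ has eigenvalues $1\pm g^{-1/2}$.

**Theorem 4.** *Under (A1), (A2) and (A6), the minimizer of $\mathrm{QIC}^*$ equals $\mathcal M_0$ with probability tending to one.*

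## References

Ahn, M., Zhang, H. H., and Lu, W. (2012). Moment-based method for random effects selection in linear mixed models. *Statistica Sinica*, 22:1539–1562.

Bartlett, M. S. (1937). Properties of sufficiency and statistical tests. *Proceedings of the Royal Society A*, 160:268–282.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. *Journal of the American Statistical Association*, 88:9–25.

Craiu, R. V. and Duchesne, T. (2016). A scalable and efficient covariate selection criterion for mixed effects regression models with unknown random effects structure. arXiv:1612.00759.

de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability*, 20:1877–1892.

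Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics*, 192:291–312.

Gao, Z., Mo, H., and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Hui, F. K. C. (2021). On the use of a penalized quasilikelihood information criterion for generalized linear mixed models. *Biometrika*, 108:353–365.

Hui, F. K. C., Müller, S., and Welsh, A. H. (2017). Joint selection in mixed models using regularized PQL. *Journal of the American Statistical Association*, 112:1323–1333.

Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. *Annals of Statistics*, 24:255–286.

Jiang, J. and Rao, J. S. (2003). Consistent procedures for mixed linear model selection. *Sankhyā*, 65:23–42.

Lee, Y. and Phillips, P. C. B. (2015). Model selection in the presence of incidental parameters. *Journal of Econometrics*, 188:474–489.

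Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32.

Ning, X., Hui, F. K. C., and Welsh, A. H. (2026). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. *Statistica Sinica*, 36:1257–1278.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16:356–366.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5:302–305.

Yan, T., Li, Y., Xu, J., Yang, Y., and Zhu, J. (2023). Likelihood ratio tests in random graph models with increasing dimensions. arXiv:2311.05806.

Yu, D., Zhang, X., and Yau, K. K. W. (2018). Asymptotic properties and information criteria for misspecified generalized linear mixed models. *Journal of the Royal Statistical Society, Series B*, 80:817–836.

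## Supplementary Material

### S1 Preliminary Results

Let $Y_i$ be independent variables, $Y'$ an independent copy, and $k\ge2$. We use five standard inequalities. For (T1), (T2) and (T5), see Boucheron et al. (2013).

- **(T1)** Marcinkiewicz–Zygmund: if the $Y_i$ are centred, then $E|\sum_iY_i|^k\le C_kE(\sum_iY_i^2)^{k/2}$.
- **(T2)** Efron–Stein: $\operatorname{var}f(Y)\le\frac12\sum_lE\{f(Y)-f(Y^{(l)})\}^2$, where $Y^{(l)}$ has $Y_l'$ in place of $Y_l$.
- **(T3)** Decoupling (de la Peña, 1992): $E|\sum_{i\ne l}f_{il}(Y_i,Y_l)|^k\le C_kE|\sum_{i\ne l}f_{il}(Y_i',Y_l)|^k$.
- **(T4)** Whittle (1960): if the $Y_i$ are centred with unit variance, then $E|Y^\top TY-\operatorname{tr}T|^k\le C_k\|T\|_F^k\max_iE|Y_i|^{2k}$.
- **(T5)** Dudley's bound with Gaussian concentration: suppose a continuous centred Gaussian process on a fixed bounded Euclidean set has standard deviations at most $\rho$, and increments with standard deviations at most $\rho\|s-t\|$. Then the supremum of its modulus has $k$th moment at most $C_k\rho^k$.

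For a random $N$-vector $u$, write $u=O_*(\rho)$ if $N^{-1}\sum_iE|u_i|^k\le C_k\rho^k$ for every $k$. By Hölder's inequality, these orders multiply under entrywise products.

In S1 and S2, assume (A1)–(A3) and fix a candidate $\mathcal M\supseteq\mathcal M_0$. Let $P$ be the orthogonal projection onto $V$, and put $h_i=H_{ii}$ and $\delta=H\epsilon$. Condition (A3) gives $P\preceq CAA^\top$, so $P_{ii}\le C/m$. Since $W^{1/2}HW^{1/2}$ is the orthogonal projection onto $W^{1/2}V$,
$$H=PHP,\qquad H\preceq W^{-1},\qquad HWH=H,\qquad H_{il}^2\le h_ih_l .$$

**Lemma S1.** *Let $U$ be a nonrandom $N\times N$ matrix with $\|U\|\le C$ and squared row norms at most $C/m$, and let $T=UH$. If $G=O_*(1)$, then $(\sum_iT_{li}^2G_i)_l=O_*(1/m)$. Moreover $U\delta=O_*(m^{-1/2})$. In particular, $h=O_*(1/m)$ and $\delta=O_*(m^{-1/2})$.*

*Proof.* Put $v_l=\sum_iT_{li}^2w_i=(UHU^\top)_{ll}\le\sum_iU_{li}^2/w_i$. Minkowski's inequality gives $v=O_*(1/m)$. The choice $U=P$ gives $T=H$ and $v=h$.

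We claim that, for nonnegative $F,G=O_*(1)$,
$$E\sum_{l,i}T_{li}^2F_lG_i\le CN/m.\tag{S1}$$
When $T=H$, the inequality $F_lG_i\le w_iF_l^2/w_l+w_lG_i^2/w_i$ bounds the sum by $\sum_lh_l(F_l^2+G_l^2)/w_l$, which proves (S1). The general case follows from this one, using $F_lG_i\le w_iF_l^2+G_i^2/w_i$ and $\sum_lT_{li}^2\le C\sum_lH_{li}^2$.

By Jensen's inequality,
$$\Big(\sum_iT_{li}^2|G_i|\Big)^k\le v_l^{k-1}\sum_iT_{li}^2w_i^{1-k}|G_i|^k .$$
Summing over $l$ and applying (S1) with $F_l=(mv_l)^{k-1}$ proves the first assertion. The second follows from (T1), conditionally on $b_0$, and the first assertion with $G_i=\epsilon_i^2$. ∎

We next truncate $\delta$ without leaving $V$. The identity $\delta=AA^+\delta$ expresses $\delta$ as $X\beta+Zb$. For a given covariate in set $j$, the $N$-vector listing the coefficient that applies to each observation has the form $U\delta$. The rows of $U$ are rows of $m_j^{-1/2}A^+$, each repeated at most $Cm_j$ times, so Lemma S1 applies. The same holds for a fixed covariate, with $N$ in place of $m_j$.

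Set every coefficient of modulus greater than one to zero. Since $|x|1(|x|>1)\le|x|^k$, the resulting vector $\tilde\delta$ satisfies
$$\tilde\delta\in V,\qquad\|\tilde\delta\|_\infty\le C,\qquad\tilde\delta-\delta=O_*(m^{-k})\ \text{for every }k .$$
Let $\tilde\eta=\eta_0+\tilde\delta$, which lies in $\mathcal B$ with probability tending to one.

**Lemma S2.** *(a) There is $u=O_*(1/m)$ such that $\nabla\ell(\tilde\eta)^\top t=u^\top t$ for all $t\in V$. (b) $2\{\ell(\tilde\eta)-\ell(\eta_0)\}=Q+O_p(1+\tau)$.*

*Proof.* (a) Let $\zeta_i=\ell_i''(\eta_{0i})+w_i$ and $\delta_i^-=\delta_i-h_i\epsilon_i$. Given $b_0$, these two variables are independent and centred. Taylor's theorem gives
$$\ell_i'(\tilde\eta_i)=\epsilon_i-w_i\delta_i+\zeta_i\delta_i^-+O_*(1/m).$$
The vector $\epsilon-W\delta$ is orthogonal to $V$, so it suffices to show that
$$P(\zeta_i\delta_i^-)_i=O_*(1/m).\tag{S2}$$
Let $\zeta'$ be computed from a conditionally independent copy of $y$. By (T3), (T1) and Jensen's inequality,
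$$E\Big|\sum_iP_{si}\zeta_i\delta_i^-\Big|^k\le C_kE\Big\{\sum_iP_{si}^2(\zeta_i'\delta_i^-)^2\Big\}^{k/2}\le C_kP_{ss}^{k/2-1}\sum_iP_{si}^2E|\zeta_i'\delta_i^-|^k .$$
The sum over $s$ is at most $C_km^{-k/2}\sum_iE|\zeta_i'\delta_i^-|^k\le C_kNm^{-k}$, which proves (S2).

(b) Put $\varphi_i(t)=\zeta_it^2/2+\ell_i'''(\eta_{0i})t^3/6$ and $S=\sum_i\varphi_i(\delta_i)$. Since $\epsilon^\top\delta=\delta^\top W\delta=Q$, Taylor's theorem gives $\ell(\tilde\eta)-\ell(\eta_0)=Q/2+S+O_p(\tau)$. We bound the conditional mean and variance of $S$.

For the mean, write
$$\varphi_i(\delta_i)=\zeta_i(\delta_i^-)^2/2+\zeta_ih_i\epsilon_i\delta_i^-+\ell_i'''(\eta_{0i})(\delta_i^-)^3/6+O_*(m^{-2}).$$
The first two terms have conditional mean zero. For the third, Lemma S1 gives
$$|E\{(\delta_i^-)^3\mid b_0\}|\le h_i^{1/2}\sum_lH_{il}^2h_l^{1/2}E(|\epsilon_l|^3\mid b_0)=O_*(m^{-2}).$$
Hence $E(S\mid b_0)=O_p(\tau)$.

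For the variance, replace $y_l$ by a conditionally independent copy, and let $d_l$ be the change in $\epsilon_l$. This changes each $\delta_i$ by $H_{il}d_l$, and changes the polynomial $\varphi_l$ but no other $\varphi_i$. Expanding the cubics and using Lemma S1, the change in $S$ is
$$d_l\psi_l+O_*(1/m),\qquad\psi_l=\sum_iH_{li}\varphi_i'(\delta_i),$$
as an array indexed by $l$. The same expansion shows that replacing $y_l$ by a third copy changes $\psi_l$ by $O_*(1/m)$. The resulting variable has the conditional law of $\psi_l$ and is conditionally independent of $d_l$. Since $E(d_l^2\mid b_0)=2w_l$, (T2) yields
$$E\operatorname{var}(S\mid b_0)\le CE(\psi^\top W\psi)+C\tau .$$
Now $\varphi_i'(\delta_i)=\zeta_i\delta_i^-+O_*(1/m)$. By (S2) and $H=HP$, we have $\psi=Hx$ for some $x=O_*(1/m)$. Thus $\psi^\top W\psi=x^\top Hx\le\sum_ix_i^2/w_i$, which has mean $O(\tau)$. Therefore $S=O_p(\tau+\tau^{1/2})$. ∎

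**Lemma S3.** *If $x=O_*(1/m)$, then $\sup_{\eta\in V\cap\mathcal B}\{\ell(\eta)-\ell(\tilde\eta)+x^\top(\eta-\tilde\eta)\}\le O_p(\tau)$.*

*Proof.* Let $t=\eta-\tilde\eta$ and $\omega_i=\inf_{|s|\le1}|\ell_i''(\tilde\eta_i+s)|$. By concavity,
$$\ell_i(\tilde\eta_i+t_i)-\ell_i(\tilde\eta_i)\le\ell_i'(\tilde\eta_i)t_i-\tfrac12\omega_i\min(t_i^2,|t_i|).\tag{S3}$$
By Lemma S2(a), the expression to be bounded is at most $\sum_i\{z_it_i-\frac12\omega_i\min(t_i^2,|t_i|)\}$, where $z=u+x=O_*(1/m)$.

A term with $|z_i|\le\omega_i/2$ is at most $z_i^2/(2\omega_i)$, and these bounds sum to $O_p(\tau)$. Over the remaining indices, $\sum z_i^2\le8\sum_i|z_i|^5\omega_i^{-3}=O_p(Nm^{-5})$, by Hölder's inequality and (A2). Since $\|t\|=O_p(N^{1/2}\log m)$ uniformly, these indices contribute $O_p(Nm^{-5/2}\log m)=o_p(\tau)$. ∎

### S2 Proof of Theorem 1

The first assertion follows from Lemma S2(b) and Lemma S3 with $x=0$.

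For the second, regularity lets us work on an event of probability arbitrarily close to one on which all eigenvalues of the $\hat\Sigma_j$ lie in $[1/C,C]$. Let $\Sigma$ be the block diagonal covariance of $b$ formed from any matrices with this property. Put $\bar Z=(I-P_X)Z$, where $P_X$ projects onto the columns of $X$, and $R_\Sigma=(\bar Z\Sigma\bar Z^\top)^+$. For $\eta\in V$,
$$\min\{b^\top\Sigma^{-1}b:X\beta+Zb=\eta\}=\eta^\top R_\Sigma\eta .$$
Using the coefficients given by $A^+\eta$ shows that $R_\Sigma\preceq CP/m$. In particular, $(R_\Sigma)_{ii}\le C/m^2$.

The matrices $R_\Sigma$ have a common range, and
$$R_\Sigma\bar Z\Sigma\bar Z^\top R_\Sigma=R_\Sigma,\qquad\|\bar Z^\top R_\Sigma\bar Z\|\le C,\qquad R_\Sigma-R_{\Sigma'}=R_\Sigma\bar Z(\Sigma'-\Sigma)\bar Z^\top R_{\Sigma'} .$$
The first identity shows that the rows of $R_\Sigma\bar Z$ have norm at most $C/m$. Hence each entry of $R_\Sigma\eta_0=R_\Sigma\bar Zb_0$ is a Gaussian process in $(\Sigma_1,\ldots,\Sigma_J)$ that satisfies (T5) with $\rho=C/m$. It follows that $g=R_{\hat\Sigma}\eta_0$, set to zero outside our event, is $O_*(1/m)$.

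Let $D=\ell(\hat\eta)-\ell(\tilde\eta)$ and $q=g^\top(\hat\eta-\tilde\eta)$. Comparing (1) at $\hat\eta$ and $\tilde\eta$, and expanding the penalty about $\eta_0$, gives
$$D-q\ge-\tfrac12\tilde\delta^\top R_{\hat\Sigma}\tilde\delta=-O_p(\tau).$$
Lemma S3 with $x=-2g$ gives $D-2q\le O_p(\tau)$. Thus $D=2(D-q)-(D-2q)\ge-O_p(\tau)$, and Lemma S2(b) completes the proof. ∎

### S3 Proof of Theorem 2

**Sufficiency.** Let $\mathcal M\supsetneq\mathcal M_0$. The matrix $W^{1/2}\{H(\mathcal M)-H(\mathcal M_0)\}W^{1/2}$ is a projection of rank $d$, with diagonal entries at most $w_ih_i$. Hence $Q(\mathcal M)-Q(\mathcal M_0)$ has conditional mean $d$ and conditional variance at most
$$2d+\sum_ih_i^2E(\epsilon_i^4\mid b_0)=2d+O_p(\tau).$$
Theorem 1 now gives (3).

Suppose $\mathcal M$ adds $q_0$ fixed covariates and $q_j$ covariates in set $j$. Then $d\le q_0+\sum_jq_jn_j$, so
$$\mathrm{QIC}(\mathcal M)-\mathrm{QIC}(\mathcal M_0)\ge q_0(\kappa-1)+\sum_jq_jn_j(\gamma_j-1)-O_p\Big(1+\tau+\sum_jq_jn_j^{1/2}\Big).$$
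By (4) and (5), this is positive with probability tending to one.

If $\mathcal M\not\supseteq\mathcal M_0$, then (A4), Theorem 1 and $Q(\mathcal M_0)\ge0$ bound the same difference below by $2cN-o_p(N)$. There are finitely many candidates, so (i) follows.

**Necessity.** If (4) or (5) fails, one of the four cases below holds along a subsequence. In each construction the true intercept is zero, and sets that are not mentioned have no covariates. Conditions (A1)–(A3) hold because the blocks of the design are orthogonal or nested, with cluster sizes of the required order.

For an overfitted model $\mathcal M$, let $\Lambda$ be the unpenalized likelihood ratio statistic against $\mathcal M_0$. Let $\mathcal L$ be the amount by which $\ell\{\hat\eta(\mathcal M)\}$ falls short of its unpenalized maximum. In our constructions the unpenalized fit lies in $\mathcal B$ with probability tending to one. Therefore
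$$\Delta(\mathcal M)\ge\Lambda-2\mathcal L,\qquad\mathcal L\le(\text{ridge penalty at the unpenalized fit})-(\text{ridge penalty at }\hat b).\tag{S4}$$

*Case 1: $\kappa\ge cN$, or $\gamma_j\ge cm_j$.* Take normal responses with unit variance. Let the truth contain a balanced covariate $\pm1$ with coefficient $s$ or, respectively, a random intercept of variance $s^2$ on nearly equal clusters. Its gain over the model with only an intercept is at most $Ns^2\{1+o_p(1)\}$, and (A4) holds. If $0<s^2<c$, QIC prefers the smaller model.

*Case 2: $\kappa=O(1)$, or $n_j(\gamma_j-1)\le Cn_j^{1/2}$ with $\tau=O(n_j^{1/2})$.* Take standard normal responses. A spurious fixed effect has gain $\chi^2_1$. A spurious random intercept on nearly equal clusters has $\Lambda\sim\chi^2_{n_j-1}$. By (S4), it also has $2\mathcal L\le\sigma^{-2}\sum_k\bar y_k^2\le2\tau/\sigma^2$ with probability tending to one, where $\bar y_k$ is a cluster mean. In either situation, the gain exceeds the penalty with probability bounded away from zero.

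The remaining cases use gamma responses with shape $\nu=5$ and the log link, so that $\ell_i(t)=-\nu(y_ie^{-t}+t)$ up to a constant. Let $\Phi(x)=x-1-\log x$, let $N_k$ denote cluster sizes, and let $\alpha\in(0,1)$ be a small constant.

*Case 3: $n_j(\gamma_j-1)\le C\tau$, $n_j^{1/2}=o(\tau)$ and $n_j\ge cn$.* Let $\eta_0=0$. Give half the clusters of set $j$ size $N_k\sim\alpha m_j$, and the others size $N_k\sim(2-\alpha)m_j$. Let $\mathcal M$ add a random effect whose covariate is the constant $12^{1/2}/\sigma$. Then
$$\Lambda=\sum_k2\nu N_k\Phi(\bar y_k)-2\nu N\Phi(\bar y).$$
The last term is $O_p(1)$. As in Bartlett (1937), the digamma expansion shows that the $k$th summand has mean $1+(6\nu N_k)^{-1}+O(N_k^{-3})$ and bounded variance. Also
$$2\mathcal L\le\frac1{12}\sum_k(\log\bar y_k)^2=\{1+o_p(1)\}\sum_k(12\nu N_k)^{-1}.$$
Since $\sum_kN_k^{-1}\ge c^2\tau/(3\alpha)$ eventually, $\Delta(\mathcal M)\ge n_j+c^2\tau/(36\nu\alpha)-o_p(\tau)$. For small $\alpha$, this exceeds $n_j\gamma_j$.

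*Case 4: $\kappa\le C\tau$ with $\tau\to\infty$; or $n_j(\gamma_j-1)\le C\tau$ with $n_j^{1/2}=o(\tau)$ and $n_j=o(n)$.* Put $d=2$ in the first situation and $d=n_j$ in the second. In both, $d=o(n)$ and $d^{1/2}=o(\tau)$.

In the set with $n$ clusters, choose even sizes, with $N_k\sim\alpha m$ for half the clusters and $N_k\sim(2-\alpha)m$ for the others. Let $z_i=\pm1$ on the two halves of each cluster, and let $\eta_{0i}=z_ib_{0k}$ with $b_{0k}\sim\mathcal N(0,\sigma_0^2)$. If $N$ is odd, one further observation has $z_i=0$. It changes one group total below by $O_p(1)$ and affects none of the limits.

Divide the clusters into $d$ groups, each containing clusters of one kind only. Group $g$ has $n_g\asymp n/d$ clusters and $N_g$ observations. Let $\mathcal M$ add group intercepts to $\mathcal M_0$, through a fixed indicator in the first situation and a random intercept in set $j$ in the second.

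Let $\bar y_k^\pm$ be the means of the two halves of cluster $k$. Put $T_k=(\bar y_k^+\bar y_k^-)^{1/2}$ and $\tilde b_k=\frac12\log(\bar y_k^+/\bar y_k^-)$. At intercept $s$ and slope $b$, the cluster has log-likelihood
$$-\nu N_k\{T_ke^{-s}\cosh(b-\tilde b_k)+s\}.\tag{S5}$$
A model without the slope therefore falls short of $\ell(\eta_0)$ by at least $\nu N\{E\log\cosh b_{0k}+o_p(1)\}$, which verifies (A4).

We first bound $\Lambda$. Let $\bar T_g$ and $\bar T$ be the $N_k$-weighted means of $T_k$ in group $g$ and overall, and put $u_g=\bar T_g-1$. By (S5) and the inequality $\Phi(1+u)\ge u^2/2-u^3/3$,
$$\Lambda=2\nu\sum_gN_g\Phi(\bar T_g)-2\nu N\Phi(\bar T)\ge\nu\sum_gN_g\big(u_g^2-\tfrac23u_g^3\big)-2\nu N\Phi(\bar T).$$
Each $T_k$ is the geometric mean of two independent gamma variables with mean one and shape $\nu N_k/2$. Hence
$$ET_k=1-(2\nu N_k)^{-1}+O(m^{-2}),\qquad ET_k^2=1,\qquad ET_k^3=\{1+(\nu N_k)^{-1}\}^2ET_k .$$
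Thus $T_k$ has variance $(\nu N_k)^{-1}+O(m^{-2})$ and third central moment $O(m^{-2})$. Its sixth central moment is $O(m^{-3})$. By independence,
$$Eu_g=-\frac{n_g\{1+o(1)\}}{2\nu N_g},\qquad\nu N_g\operatorname{var}(u_g)=1+O(m^{-1}),\qquad N_gEu_g^3=O(N_gm^{-3}+m^{-1}),$$
and $N_g(u_g^2-\frac23u_g^3)$ has variance $O(1+N_g/m^2)$. The sum over groups therefore has standard deviation $O\{(d+\tau)^{1/2}\}=o(\tau)$. Similarly, $2\nu N\Phi(\bar T)=\tau/(4\nu)+o_p(\tau)$. Using $d/m=o(\tau)$ and $\sum_gn_g^2/N_g\ge\{1+o(1)\}\tau/(2\alpha)$, we obtain
$$\Lambda\ge d+\frac\tau\nu\Big(\frac1{8\alpha}-\frac14\Big)-o_p(\tau).$$

We next bound $\mathcal L$. Suppose penalization displaces the group intercepts by $s_g$ and the slopes by $t_k$, and put $\rho_k=T_k/\bar T_g$. By (S5), $\mathcal L=\sum_k\mathcal L_k$, where
$$\mathcal L_k=\nu N_k\{e^{-s_g}+s_g-1+\rho_ke^{-s_g}(\cosh t_k-1)\}\ge\tfrac16\nu N_k\min(1,\rho_kt_k^2).$$
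The inequality follows by treating $s_g\le1$ and $s_g>1$ separately.

Any ridge penalty on the unpenalized group intercepts is $O_p(d/m)=o_p(\tau)$. Thus (S4) gives $\mathcal L\le\sum_kp_k+o_p(\tau)$, where $2p_k=(\tilde b_k^2-\hat b_k^2)/\sigma^2\le\min(\tilde b_k^2,2|\tilde b_kt_k|)/\sigma^2$. Maximizing over $t_k$,
$$\mathcal L\le\sum_k(2p_k-\mathcal L_k)+o_p(\tau)\le\sum_k\frac{6\tilde b_k^2}{\sigma^4\nu N_k\rho_k}+\sum_k\Big(\frac{\tilde b_k^2}{\sigma^2}-\frac{\nu N_k}6\Big)_++o_p(\tau).$$
The second sum is $O_p(n/m^2)$, because $\tilde b_k$ has a bounded sixth moment. In the first, $E|\tilde b_k^2/\rho_k-b_{0k}^2|\to0$ uniformly in $k$, and $\sum_kN_k^{-1}\le\tau/\alpha$ eventually. Hence $2\mathcal L\le12\sigma_0^2\tau/(\sigma^4\nu\alpha)+o_p(\tau)$.

For (ii), choose $\sigma_0^2=\sigma^4/200$. For (iii), choose $\sigma_0^2=200$ and apply the same pathwise bounds with $\sigma^2=\hat\sigma^2\to\sigma_0^2$. Either way,
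$$\Delta(\mathcal M)\ge d+\frac\tau\nu\Big(\frac1{16\alpha}-\frac14\Big)-o_p(\tau),$$
which exceeds the penalty for small $\alpha$. The fixed effect constructions in Cases 1 and 2 involve no covariance estimate, so both (ii) and (iii) are proved. ∎

### S4 Proof of Theorem 3

**Part (i).** Write $U\prec u$, or $U=O_\prec(u)$, if $U=O_p(N^cu)$ for every $c>0$. For vectors this refers to the norm. Let $\xi=W^{-1/2}\epsilon$. By (A2), the maxima over $i$ of $w_i^{\pm1}$, of the local derivative bounds, and of $E(|\xi_i|^k\mid b_0)$ are all $\prec1$. Note that $\tau\le N^{-2a}$ and $(n\tau)^{1/2}\le\theta$.

Underfitted models, and models that add only fixed effects, are handled as in Theorem 2. Otherwise, let $n_*$ be the largest $n_j$ among the sets in which $\mathcal M\supset\mathcal M_0$ has a spurious effect. It suffices to prove $\Delta(\mathcal M)\prec\theta(\theta+n_*^{1/2})$ on the event $\Delta(\mathcal M)>0$. On this event, Theorem 1 gives $\ell(\hat\eta)\ge\ell(\eta_0)-O_p(1)$.

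*Step 1: localization.* For $t\in V$ we have $\|t\|_\infty\le Cm^{-1/2}\|t\|$. Fix $c<a$. Since $Q=O_p(n)$ and the link is canonical, Taylor's theorem shows that $\ell(\eta_0+t)-\ell(\eta_0)\le-N^{2c}n/8$ on the sphere $\|W^{1/2}t\|=N^cn^{1/2}$, with probability tending to one. By concavity, the same bound holds outside the sphere.

Therefore $v=W^{1/2}(\hat\eta-\eta_0)$ satisfies $\|v\|\prec n^{1/2}$, and both $\|\hat\eta-\eta_0\|_\infty$ and $\max_i|\hat w_i/w_i-1|$ are $\prec\tau^{1/2}$. Consequently
$$e:=W^{-1/2}\nabla\ell(\hat\eta)=\xi-v+O_\prec(\theta).$$
The projection of $e$ onto $W^{1/2}V$ is $O_\prec(n^{1/2})$, so $\sum_k\|s_{jk}\|^2\prec m_jn$.

*Step 2: the covariance estimates.* Every random covariate is also fixed, so (6) gives $\sum_ks_{jk}=0$ and $\sum_k\hat b_{jk}=0$. Put $b^\circ_{jk}=b_{0jk}-\bar b_{0j}$. By (A5), $m_j\|\hat b_j-b_j^\circ\|^2\prec n$. Applying (A5) to a single cluster shows that the eigenvalues of $F_{jk}/m_j$ and their reciprocals are uniformly $\prec1$, where $F_{jk}=Z_{jk}^\top WZ_{jk}$.

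Label the important and spurious effects by 1 and 2; either block may be empty. At a fixed point of (2), $\hat\Sigma_j$ differs from $n_j^{-1}\sum_k\hat b_{jk}\hat b_{jk}^\top$ by a matrix between $0$ and $n_j^{-1}\sum_k\hat F_{jk}^{-1}$. Hence $\hat\Sigma_{j,11}$ converges to a nonsingular matrix, and $\|\hat\Sigma_{j,22}\|\prec1/m$. Define
$$B_j=\hat\Sigma_{j,21}\hat\Sigma_{j,11}^{-1},\qquad\Omega_j=\hat\Sigma_{j,22}-B_j\hat\Sigma_{j,12}.$$
Then $\|B_j\|\prec m^{-1/2}$ and $\|\Omega_j\|\prec1/m$, and (6) gives
$$\hat b^{(2)}_{jk}=B_j\hat b_{jk}^{(1)}+\Omega_js_{jk}^{(2)},\qquad s_{jk}^{(1)}=\hat\Sigma_{j,11}^{-1}\hat b^{(1)}_{jk}-B_j^\top s^{(2)}_{jk}.$$
In particular, $m_j^{-1}\sum_k\|s_{jk}^{(1)}\|^2\prec\tau$.

*Step 3: the residual.* Let $V_1$ be spanned by $X$ and the important random effect columns. Let $\Pi$ project onto the orthogonal complement of $W^{1/2}V_1$, and put $C_{jk}=\Pi W^{1/2}Z_{jk}^{(2)}$.

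By (A5) and $\sum_ks_{jk}=0$, the functional $W^{1/2}(X\beta+Zb)\mapsto\sum_{j,k}s_{jk}^{(1)\top}b_{jk}^{(1)}$ is well defined and has norm $\prec\tau^{1/2}$. Subtracting its representing vector from $e$ gives a vector $\bar e$ with
$$\Pi\bar e=\bar e,\qquad C_{jk}^\top\bar e=s_{jk}^{(2)},\qquad\bar e=\xi-v+O_\prec(\theta).$$
Define
$$K_j=\sum_kC_{jk}\Omega_jC_{jk}^\top,\qquad K=\sum_jK_j,\qquad L=(I+K)^{-1},\qquad f=\sum_{j,k}C_{jk}B_jb_{jk}^{\circ(1)} .$$
Let $\hat f$ be $f$ with $\hat b$ in place of $b^\circ$. By Step 2, $\|\hat f-f\|\prec\tau^{1/2}$ and $\Pi v=\hat f+K\bar e$. Hence
$$\bar e=L(\Pi\xi-f+r),\qquad\|r\|\prec\theta.\tag{S6}$$

Given $b_0$, the quantities $f$, $K_j$ and $L$ are nonrandom functions of the finitely many entries of the $B_j$ and $\Omega_j$. On the set where these matrices have norm at most one and $\Omega_j\succeq0$, the functions are Lipschitz with constants polynomial in $N$, with probability tending to one. Apply (T1) and (T4), with $k$ large, on a grid of polynomial size. This gives, uniformly and hence at the estimated values,
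$$|f^\top L\xi|\prec1+\|Lf\|,\qquad|\xi^\top T\xi-\operatorname{tr}T|\prec N^{-1}+\|T\|_F\quad\text{for }T=LK_jL\text{ and }T=KL.\tag{S7}$$

The last equation of (6) reads $\sum_ks_{jk}\hat b_{jk}^\top=\sum_k(I-G_{jk}\hat F_{jk}^{-1})$, whose norm is $\prec n_j$. Thus
$$|\bar e^\top\hat f|=\Big|\sum_{j,k}s_{jk}^{(2)\top}B_j\hat b_{jk}^{(1)}\Big|\prec nm^{-1/2}\le\theta .$$
Also $|\bar e^\top(\hat f-f)|\prec(n\tau)^{1/2}\le\theta$, because $\hat f-f\in W^{1/2}V$. Multiplying (S6) by $f^\top$ and using (S7) gives $f^\top Lf\prec\theta+\theta(f^\top Lf)^{1/2}$, so $f^\top Lf\prec\theta^2$. Therefore
$$\bar e=L\Pi\xi+L^{1/2}r',\qquad\|r'\|\prec\theta.\tag{S8}$$

*Step 4: the spurious variances.* Let $t_j=\min(1,m_j\|\Omega_j\|)$. We show that
$$n_jt_j\prec\theta(\theta+n_j^{1/2}).\tag{S9}$$
We may assume $t_j\ge1/N$. The matrix $L^{1/2}K_jL^{1/2}$ has rank $O(n_j)$ and norm at most $\min(1,\|K_j\|)\prec t_j$. By (S7) and (S8),
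$$\bar e^\top K_j\bar e=\operatorname{tr}(LK_jL)+O_\prec\{t_j\theta(\theta+n_j^{1/2})\}.\tag{S10}$$

Let $S_k$ be the Schur complement of the $(1,1)$ block in $F_{jk}$. Since $\Pi$ annihilates $W^{1/2}Z_{jk}^{(1)}$, we have $C_{jk}^\top C_{jk}\preceq S_k$. Below, $\mu$ ranges over the eigenvalues of the matrices $\Omega_j^{1/2}S_k\Omega_j^{1/2}$, $k=1,\ldots,n_j$.

Put $Y=C_{jk}\Omega_j^{1/2}$ and $q=Y^\top(I+K-YY^\top)^{-1}Y$. The Woodbury identity gives $LY=(I+K-YY^\top)^{-1}Y(I+q)^{-1}$, so $\|LY\|_F^2\le\operatorname{tr}\{q(I+q)^{-2}\}$. Since $q\preceq\Omega_j^{1/2}S_k\Omega_j^{1/2}$, summing over $k$ yields
$$\operatorname{tr}(LK_jL)\le\sum_\mu\max_{0\le x\le\mu}\frac x{(1+x)^2}.$$

For a lower bound on the left side of (S10), note that the range of $\operatorname{diag}(0,\Omega_j)$ lies in that of $\hat\Sigma_j$. Equation (6) therefore gives $\bar e^\top K_j\bar e=\sum_k\operatorname{tr}(\Omega_jG_{jk,22})$. With $D=(-B_j,I)$, we have $D\hat\Sigma_jD^\top=\Omega_j$ and $G_{jk}\succeq D^\top(DG_{jk}^{-1}D^\top)^{-1}D$. Hence
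$$G_{jk,22}\succeq(D\hat F_{jk}^{-1}D^\top+\Omega_j)^{-1}.$$
By Steps 1 and 2, $D\hat F_{jk}^{-1}D^\top\preceq\{1+O_\prec(\tau^{1/2})\}S_k^{-1}$ uniformly in $k$. It follows that
$$\bar e^\top K_j\bar e\ge\sum_\mu\frac\mu{1+\mu}-O_\prec(\tau^{1/2}n_jt_j),$$
where $\tau^{1/2}n_j\le\theta n_j^{1/2}$.

Finally, $\mu/(1+\mu)-\max_{0\le x\le\mu}x/(1+x)^2\ge\min(1,\mu)^2/4$. The largest eigenvalue $\mu$ from each cluster satisfies $t_j\prec\min(1,\mu)$, uniformly in $k$. Substituting the two bounds into (S10) gives $n_jt_j^2\prec t_j\theta(\theta+n_j^{1/2})$, which is (S9).

*Step 5: the gain.* Let $\eta_1=\eta_0+H(\mathcal M_0)\epsilon$. By Theorem 1, $\ell(\eta_1)\le\ell\{\hat\eta(\mathcal M_0)\}+O_p(1)$. Since $V(\mathcal M_0)$ has bounded codimension in $V_1$, we have $W^{1/2}(\eta_1-\eta_0)=(I-\Pi)\xi+O_p(1)$. Taylor's theorem and (S8) then give
$$W^{-1/2}\nabla\ell(\eta_1)=\Pi\xi+O_\prec(\theta),\qquad W^{1/2}(\hat\eta-\eta_1)=KL\xi+O_\prec(\theta).$$
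The second remainder lies in $W^{1/2}V$. The projection of $\Pi\xi$ onto that space has norm $O_p(n_*^{1/2})$, and this also bounds $\|KL\xi\|$. By concavity,
$$\ell(\hat\eta)-\ell(\eta_1)\le\nabla\ell(\eta_1)^\top(\hat\eta-\eta_1)=\xi^\top KL\xi+O_\prec\{\theta(\theta+n_*^{1/2})\}.$$
We have $\operatorname{tr}(KL)\prec\sum_jn_jt_j$ and $\|KL\|_F\le Cn_*^{1/2}$. Equations (S7) and (S9) complete the proof of (i).

**Part (ii).** Take $n$ clusters of size $m$, normal responses with unit variance, and a true random intercept. Let $z_i=\pm1$ be balanced within clusters, and let the other candidate $\mathcal M$ add a fixed and a random slope on $z$.

For $\mathcal M$, balance makes $\hat\beta$ the overall least squares estimate. Let $U_k$ be $m^{1/2}$ times the difference between the least squares estimate in cluster $k$ and $\hat\beta$. Put $S=n^{-1}\sum_kU_kU_k^\top$ and $\Theta=m\hat\Sigma_1$. Then $m^{1/2}\hat b_{1k}=\Theta(I+\Theta)^{-1}U_k$.

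Started at a multiple of the identity, the iterates of $\Theta$ share the eigenvectors of $S$. Along an eigenvector with eigenvalue $s$, the update is the increasing map
$$x\mapsto\frac x{1+x}+\frac{sx^2}{(1+x)^2}=x+\frac{x^2(s-1-x)}{(1+x)^2}.$$
The iterates converge monotonically to $(s-1)_+$, and this limit satisfies (6). The same calculation applies to $\mathcal M_0$, with $S_{11}$ in place of $S$. Its fit is regular because $S_{11}/m$ converges to the true variance.

Let $s_1\ge s_2$ be the eigenvalues of $S$. With probability tending to one, $s_1\ge S_{11}>1$. Apart from a common term, the residual sum of squares is $n/s_1+n\min(s_2,1/s_2)$ for $\mathcal M$, and at least $n/S_{11}+nS_{22}$ for $\mathcal M_0$. Hence
$$\Delta(\mathcal M)\ge nS_{22}-n,\qquad nS_{22}\sim\chi^2_{n-1}.$$
By the central limit theorem, this exceeds a penalty of order $n^{1/2}$ with probability bounded away from zero. It exceeds a penalty that is $o(n^{1/2})$ with probability at least $1/2+o(1)$. ∎

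### S5 Proof of Theorem 4

Let $v=\hat\eta-\eta_0$ and $\omega_i=\inf_{|s|\le1}|\ell_i''(\eta_{0i}+s)|$. Let $P$ project onto the column space of the full model. Its rank is $O(n)$, so $E\|P\epsilon\|^2=O(n)$. Comparing (1) at the fit and at the truth, and applying (S3) at $\eta_0$, gives
$$\tfrac12\sum_i\omega_i\min(v_i^2,|v_i|)\le\|P\epsilon\|\,\|v\|+\tfrac12\|b_0\|^2=O_p(Nr_Nm^{-1/2}).$$

Let $d_i$ be the difference between the clipped values of $\hat\eta_i$ and $\eta_{0i}$. Then $|d_i|\le2r_N$ and, for large $N$, $d_i^2\le2r_N\min(v_i^2,|v_i|)$. By Hölder's inequality and (A2),
$$\sum_id_i^2\le\Big(\sum_i\omega_id_i^2\Big)^{4/5}\Big(\sum_i\omega_i^{-4}d_i^2\Big)^{1/5}=O_p(Nr_N^2m^{-2/5}).$$
Clipping changes the normal variable $\eta_{0i}$ by $O\{\exp(-cr_N^2)\}$ in mean square. Hence $N^{-1}\|\check\eta-\eta_0\|^2=o_p(\lambda)$.

Let $\rho=Zb_0$, with covariance matrix $\mathcal V$. By (A1), $\|\mathcal V\|\le CN/n_{\min}$ and $\operatorname{tr}\mathcal V\le CN$. Thus $E\|P_X\rho\|^2\le CN/n_{\min}$, and (A6) gives
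$$\|\check\beta-\beta_0\|^2=o_p(\lambda),\qquad N^{-1}\|\check\rho-\rho\|^2=o_p(\lambda).$$

Each $\Xi_u$ is block diagonal over the clusters of set $j(u)$, with blocks of rank at most two and norm at most $Cm_{j(u)}$. The Gaussian quadratic form $\rho^\top\Xi_u\rho/(Nm_{j(u)})$ therefore has variance at most $C\|\mathcal V\|_F^2/N^2\le C/n_{\min}$. Writing $\sigma_{0v}$ for the true covariance entries, it follows that
$$\frac{\check\rho^\top\Xi_u\check\rho}{Nm_{j(u)}}=\sum_vT_{uv}\sigma_{0v}+o_p(\lambda^{1/2}),\qquad T_{uv}=\frac{\operatorname{tr}(\Xi_u\Xi_v)}{Nm_{j(u)}} .$$
The entries of $T$ are bounded, because $\Xi_v$ has nuclear norm at most $CN$. Moreover $T$ is similar to $\Gamma$, so its determinant is bounded away from zero. Hence $T^{-1}$ is bounded, and $\|\check\Sigma_j-\Sigma_{0j}\|^2=o_p(\lambda)$.

With probability tending to one, the squared estimate of every unimportant coefficient or variance is therefore below $\lambda$, while that of every important one is above $\lambda$. On this event, $\mathcal M_0$ is the unique minimizer of $\mathrm{QIC}^*$. ∎
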